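\documentclass[11pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsfonts,amssymb,amsmath}
\numberwithin{equation}{section}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Ker}{Ker}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\e}{\varepsilon}
\newcommand{\BR}{\underline{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The rigidity of a random matrix near full rank}
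\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The rank of any $n\times n$ matrix can be brought down to $n-k$ by changing $k^2$ entries. Let $A$ have i.i.d.\ non-constant subgaussian entries, for instance random signs. We show that with high probability exactly $k^2$ arbitrary real changes are needed if $k\le c(n/\log n)^{1/3}$, and $(1-o(1))k^2$ are needed if $k\le\sqrt n$. This follows from a large deviation inequality, which holds even if one only asks to make $k$ singular values arbitrarily small. For the latter problem $\sqrt n$ is a true threshold: when the entries take finitely many values, the necessary number of changes has order $\min\big(k^2,\ n+k^2/\log(en/k)\big)$ for all $k$.
\end{abstract}

\maketitle

\section{Introduction}

A square matrix of independent random signs is very likely to be invertible. Koml\'os \cite{Komlos} showed that the probability of singularity tends to zero, and Kahn, Koml\'os, and Szemer\'edi \cite{KKS} showed that it is exponentially small. Tikhomirov \cite{Tikh} found the exponent, and a recent preprint of Hu, Song, and Wu \cite{HSW} gives the precise asymptotics. For a larger loss of rank, Rudelson \cite{Rud} proved that an $n\times n$ matrix $A$ with i.i.d.\ non-constant subgaussian entries satisfies
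\begin{equation}\label{eq:rank}
 \P(\rank A\le n-k)\le \exp(-ckn)
\end{equation}
for $k\le c\sqrt n$. Hunter, Kwan, Sauermann, and Sawhney \cite{HKSS} removed the restriction on $k$ for sign matrices, and Polavarapu \cite{Pol} did so for independent entries whose atoms have mass bounded away from one. Sharp exponents for small $k$ appear in \cite{JSS,SW}.

In \cite{Rud}, inequality \eqref{eq:rank} is used against an adversary who sees a random matrix and then picks a submatrix of low rank. A union bound defeats this adversary, who has finitely many options. The same is true of one who flips signs, as in the resilience problem studied in \cite{FLM}. We ask what happens when the adversary may overwrite a few entries by \emph{arbitrary real numbers}. Now there is a continuum of options, and \eqref{eq:rank} cannot be summed over them. For $1\le k\le n$ put
\begin{align*}
 R_k(A)&=\min\{|\supp S|:\ S\in\R^{n\times n},\ \rank(A+S)\le n-k\},\\
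 \BR_k(A)&=\min\Big\{m:\ \inf_{|\supp S|\le m}s_{n-k+1}(A+S)=0\Big\}.
\end{align*}
Here $\supp S$ is the set of positions of the non-zero entries, and $s_{n-k+1}$ is the $k$-th smallest singular value. The number $R_k(A)$ is Valiant's \emph{rigidity} \cite{Valiant} for the target rank $n-k$. The number $\BR_k(A)$ is the real \emph{border rigidity} (see \cite{GHIL}): it is at most $m$ exactly when $A$ is a limit of matrices with $R_k\le m$. Always
\[
 \BR_k(A)\le R_k(A)\le k^2.
\]
Indeed, if $\rank A>n-k$, choose an invertible submatrix of order $n-k$ and change the complementary $k\times k$ block so that the Schur complement vanishes.

For a matrix with a density both quantities equal $k^2$ almost surely, by a dimension count \cite{Valiant,GHIL}. Kumar, Lokam, Patankar, and Sarma \cite{KLPS} showed that the value $k^2$ is attained over $\C$ when the entries are roots of unity of exponentially large orders. For discrete random matrices, the known bounds come from counting. Over a fixed finite field, counting gives order $k^2/\log n$ \cite{Valiant}. Over $\R$, Pudl\'ak and R\"odl \cite{PR} proved that most $0/1$ matrices have rigidity of order $n^2$ when the target rank is a small fraction of $n$. These arguments do not apply to real changes near full rank, and we know of no earlier bound of order $k^2$ for sign matrices when $k=o(n)$.

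From now on, $\xi$ is a non-constant subgaussian random variable, $n\ge2$, and $A$ is an $n\times n$ matrix of independent copies of $\xi$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\eta\in(0,1)$ and $1\le k\le n$. For every integer $m$ with $0\le m<k^2$ and $m\le(1-\eta)n$,
\begin{equation}\label{eq:main}
 \P\big(\BR_k(A)\le m\big)\le \exp\Big(Ck^2\log n-c\,\frac{(k^2-m)\,n}{k}\Big),
\end{equation}
where $C,c>0$ depend only on $\eta$ and the distribution of $\xi$.
\end{theorem}

\begin{corollary}\label{cor:exact}
Let $\eta\in(0,1)$ and let $n$ be large. With probability at least $1-\exp(-n^{2/3})$,
\[
 k^2-\Big\lfloor \frac{Ck^3\log n}{n}\Big\rfloor\le \BR_k(A)\le R_k(A)\le k^2
 \quad\text{for all }k\le\sqrt{(1-\eta)n}.
\]
In particular, $\BR_k(A)=R_k(A)=k^2$ for all $k\le c(n/\log n)^{1/3}$.
\end{corollary}

\begin{remark}
The second term in the exponent of \eqref{eq:main} has the right order. Suppose that $\xi$ has an atom of mass $a$, and let $1\le j\le k<n$. The first $j+1$ rows of $A$ coincide with probability at least $a^{(j+1)n}$. In this case the construction above can be arranged so that $j$ of the $k$ rows need no change. Hence $\P(R_k(A)\le m)\ge a^{2jn}$ for $m=k(k-j)$, and for this $m$ we have $(k^2-m)/k=j$.
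\end{remark}

The restriction $k\le c\sqrt n$ in \eqref{eq:rank} was a feature of the proof. The corresponding restriction $m\le(1-\eta)n$ in Theorem \ref{thm:main} is necessary. Beyond $k=\sqrt n$, discrete matrices stop behaving like generic ones.

\begin{theorem}\label{thm:all}
Assume that $\xi$ takes finitely many values. With probability $1-o(1)$, for all $1\le k\le n$,
\[
 c\min\Big(k^2,\ n+\frac{k^2}{\log(en/k)}\Big)\le \BR_k(A)\le C\min\Big(k^2,\ n+\frac{k^2}{\log(en/k)}\Big).
\]
If $k=o(\sqrt{n\log n})$, then $\BR_k(A)=(1+o(1))\min(k^2,n)$ with probability $1-o(1)$. The lower bounds hold for all non-constant subgaussian $\xi$.
\end{theorem}

In particular, for any fixed $\delta>0$, lowering the rank of a typical sign matrix by $\delta n$ takes $\Omega(n^2)$ real changes. The upper bound uses very large entries. Without them, \eqref{eq:main} holds for all $m<k^2$.

\begin{theorem}\label{thm:moderate}
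Let $1\le k\le n$ and $0\le m<k^2$. The probability that $\rank(A+S)\le n-k$ for some $S$ with $|\supp S|\le m$ and $\norm{S}_{\HS}\le n$ is at most the right side of \eqref{eq:main}, with $C,c$ depending only on the distribution of $\xi$.
\end{theorem}

\begin{remark}
We do not determine the order of $R_k(A)$ for $\sqrt n\ll k\ll n$. We expect that $R_k(A)=(1-o(1))k^2$ there. By Theorem \ref{thm:all}, no argument which is stable under small perturbations of $A$ can prove this.
\end{remark}

\section{Notation and the outline of the proof}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, and $|x|$ stands for the Euclidean norm of a vector or the cardinality of a set. A matrix $Y$ has operator norm $\norm Y$, Hilbert--Schmidt norm $\norm Y_{\HS}$, and singular values $s_1(Y)\ge s_2(Y)\ge\cdots$. Its submatrix with rows $I$ is $Y_I$, and the one with rows $I$ and columns $J$ is $Y_{I,J}$. The orthogonal projection onto a subspace $H$ is $P_H$.

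The number $\eta\in(0,1)$ is fixed. Constants $C,c$ may depend on $\eta$ and on the distribution of $\xi$, and may change from line to line. In Sections \ref{sec:comp}--\ref{sec:sing} we assume that $n$ is large in terms of all constants. The events below are semialgebraic conditions on the entries, so they are measurable.

\subsection{Outline of the proof}
Fix the $m$ positions which may be changed. The perturbations form an $m$-dimensional family, so an $\e$-net of them should have about $\e^{-m}$ points. For a fixed perturbation, $k$ singular values should be below $\e$ with probability about $\e^{k^2}$. If both estimates hold down to $\e=\exp(-cn/k)$, with losses $n^{O(k^2)}$, we get \eqref{eq:main}. Each of them presents a difficulty.

First, the perturbations are unbounded, so they have no finite net. We discretize instead the kernel $H$ of the rows that were changed. It ranges over a bounded family of subspaces, and Warren's theorem provides a net of the right size. The other rows, at least $\eta n$ of them, are independent of this net. The possibility that the changed rows are themselves degenerate is handled by B\'ezout's theorem. This is done in Section \ref{sec:sparse}.

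Second, the exponent has to be exactly $k^2$, since $m$ may equal $k^2-1$. Nguyen's estimate \cite{Nguyen} has a slightly smaller exponent and an additive error $e^{-cn}$, which the net would overwhelm. We also need the matrix to act on an arbitrary subspace $H$. The required bound is Theorem \ref{thm:sing}. Its proof follows the geometric method of \cite{RV08} and rests on the main idea of \cite{Rud}: a kernel may contain arithmetically structured vectors, but it is unlikely to contain many independent ones. We need this at every level. In Sections \ref{sec:comp} and \ref{sec:incomp} we show that $j$ structured directions occur with probability $e^{-cjn}$. They spoil the small ball estimate by a factor $\e^{-jk}$, and for $\e\ge\exp(-cn/k)$ the first factor pays for the second.

\section{Preliminary results}

\subsection{Concentration}
Multiplying $A$ by a constant changes neither $R_k$ nor $\BR_k$. We may therefore assume that, for an independent copy $\xi'$ of $\xi$,
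\begin{equation}\label{eq:xi}
 \E\exp(\xi^2/K^2)\le2,\qquad \P(1\le|\xi-\xi'|\le K)\ge p,
\end{equation}
with some $K\ge1$ and $p\in(0,1)$. We take $K$ no smaller than the scaling factor. The variance of $\xi$ is at least $p/2$, and its atoms have mass at most $\beta=\sqrt{1-p}$. We do not center $\xi$, as this could change the rank.

A random matrix with $n$ columns and at most $n$ rows is called \emph{admissible} if it equals $B_0+M$, where $B_0$ has i.i.d.\ entries distributed as $\xi$, and $M$ is deterministic with $\norm M_{\HS}\le Kn$.

\begin{lemma}\label{lem:conc}
Let $B$ be admissible with $\nu$ rows, and let $Q$ be a fixed $n\times l$ matrix with orthonormal columns. Then
\[
 \P(\norm B_{\HS}>3Kn)\le e^{-3n^2},\qquad
 \P\big(\norm{BQ}_{\HS}^2<p\nu l/8\big)\le2e^{-c\nu l}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:xi} and Markov's inequality, $\P(\norm{B_0}_{\HS}^2>4K^2n^2)\le2^{n^2}e^{-4n^2}$, which gives the first bound. For the second, recall \cite[Corollary 2.4]{RVHW}: if $X$ has independent centered coordinates with unit variance and bounded subgaussian norms, then
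\[
 \P\big(|\Lambda X-y|<\tfrac12\norm\Lambda_{\HS}\big)\le2\exp\big(-c\norm\Lambda_{\HS}^2/\norm\Lambda^2\big)
\]
for any matrix $\Lambda$ and vector $y$. Let $X$ be the standardized matrix $B_0$ and $\Lambda X=XQ$. Then $\norm\Lambda=1$ and $\norm\Lambda_{\HS}^2=\nu l$.
\end{proof}

\subsection{Submatrices of maximal volume}
The next lemma is standard; part (3) is due to Goreinov and Tyrtyshnikov \cite{GT}.

\begin{lemma}\label{lem:maxvol}
Let $Y$ be a matrix with at most $n$ rows.
\begin{enumerate}
\item If $\rank Y\ge r\ge1$, there is a set $I$ of $r$ rows with $s_r(Y_I)\ge s_r(Y)/n$.
\item If $|Y^\top x|\le\e|x|$ on a $k$-dimensional subspace, there is a set $I$ of $k$ rows, each within distance $\sqrt n\,\e$ of the span of the rows outside $I$.
\item If $\rank Y\ge r$ and $Y_{I,J}$ has the largest absolute determinant among $r\times r$ submatrices, then the entries of its Schur complement are at most $(r+1)s_{r+1}(Y)$ in absolute value.
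\end{enumerate}
\end{lemma}

\begin{proof}
Let $U$ have orthonormal columns and at most $n$ rows, and let $U_I$ be a square submatrix, formed by rows of $U$, of largest absolute determinant. By Cramer's rule the entries of $UU_I^{-1}$ lie in $[-1,1]$. Hence $\|U_I^{-1}\|=\|UU_I^{-1}\|\le n$.

For (1), write $YV=U\Sigma$ with the top $r$ singular vectors and values, and note that $Y_IV=U_I\Sigma$. For (2), let the columns of $U$ span the given subspace. The columns of $UU_I^{-1}$ lie in it, have norm at most $\sqrt n$, and restrict to the coordinate vectors on $I$. Apply $Y^\top$ to them.

For (3), a non-zero entry $\sigma$ of the Schur complement corresponds to an invertible submatrix $Y'$ of order $r+1$ containing $Y_{I,J}$. By maximality, $1/\sigma$ is an entry of $(Y')^{-1}$ of largest absolute value. So $1/s_{r+1}(Y')\le(r+1)/|\sigma|$, while $s_{r+1}(Y')\le s_{r+1}(Y)$.
\end{proof}

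\subsection{The small ball probability}
We use the following form of the Fourier estimate behind the least common denominator, cf.\ \cite{RV08,RVgaps}.

\begin{lemma}\label{lem:sbp}
Let $X\in\R^n$ have i.i.d.\ coordinates distributed as $\xi$. Let $W$ be an $n\times l$ matrix of rank $l$, and let $\alpha,\rho>0$ be such that
\[
 \dist(W\theta,\Z^n)\ge\min(\alpha|W\theta|,\rho\sqrt n)\quad\text{whenever }|\theta|\le1/2.
\]
Then for all $t>0$ and $y\in\R^l$,
\[
 \E\exp\Big(-\frac{\pi|W^\top X-y|^2}{t^2}\Big)\le\frac{(Ct/\alpha)^l}{\det(W^\top W)^{1/2}}+e^{-4p\rho^2n}+2^le^{-t^2/(4K^2)}.
\]
\end{lemma}

\begin{proof}
Let $\phi(x)=\E e^{2\pi ix\xi}$, and let $\mu$ be the probability measure on $\R^l$ with density $t^le^{-\pi t^2|\theta|^2}$. By Fourier inversion, the left side is at most $\int\prod_i|\phi((W\theta)_i)|\,d\mu(\theta)$. Let $\zeta$ be distributed as $|\xi-\xi'|$ conditioned to lie in $[1,K]$. Since $1-\cos2\pi x\ge8\dist(x,\Z)^2$,
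\[
 |\phi(x)|^2=\E\cos\big(2\pi x(\xi-\xi')\big)\le\exp\big(-8p\,\E\dist(\zeta x,\Z)^2\big).
\]
So for $|\theta|\le1/(2K)$ the integrand is at most
\[
 \exp\big(-4p\,\E\dist(\zeta W\theta,\Z^n)^2\big)\le e^{-4p\alpha^2|W\theta|^2}+e^{-4p\rho^2n}.
\]
Integrating, and bounding the density of $\mu$ by $t^l$ in the first summand, gives the first two terms. Finally, $\int e^{\pi t^2|\theta|^2/2}d\mu=2^{l/2}$, so $\mu(|\theta|>1/(2K))\le2^le^{-t^2/(4K^2)}$.
\end{proof}

\subsection{Points near the integer lattice}

\begin{lemma}\label{lem:lattice}
Let $H\subset\R^n$ be a subspace of dimension $N$, $y\in\R^n$, $b>0$, and $\rho\in(0,1]$. Then, with an absolute constant $C$,
\[
 \vol_N\{u\in H:\ |u|\le b,\ \dist(u+y,\Z^n)\le\rho\sqrt n\}\le C^n\rho^N(2+b/\sqrt n)^N.
\]
\end{lemma}

\begin{proof}
A ball of radius $\sqrt n$ in any dimension has volume at most $e^{\pi n}$, because $e^{-\pi|x|^2}$ has integral one. So each point of $\Z^n-y$ contributes at most $e^{\pi n}\rho^N$ to the volume. The unit cubes centered at the contributing points have disjoint interiors. They lie in the product of a ball of radius $b+2\sqrt n$ in $H$ and a ball of radius $2\sqrt n$ in $H^\perp$. Hence there are at most $2^ne^{2\pi n}(2+b/\sqrt n)^N$ of them.
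\end{proof}

\section{Compressible vectors}\label{sec:comp}

Given $\tau\in(0,1/8)$, call a unit vector \emph{compressible} if it is within distance $\tau^2$ of a vector with at most $\tau^2n$ non-zero coordinates. The result of this section is a variant of \cite[Proposition 4.2]{Rud} for matrices with fewer rows. As there, we use the random rounding of Livshyts \cite{Liv}.

\begin{proposition}\label{prop:comp}
There are $\tau,c>0$ with the following property. If $B$ is admissible with at least $\eta n/2$ rows and $l\in[n]$, then $\Ker B$ contains $l$ orthonormal compressible vectors with probability at most $e^{-cln}$.
\end{proposition}

\begin{proof}
Let $\mathcal N$ be the set of vectors in $(\tau/\sqrt n)\Z^n$ with norm at most $2$ and at most $6\tau n$ non-zero coordinates. Choosing the support and counting lattice points in a ball by volume gives $|\mathcal N|\le(C/\tau^3)^{7\tau n}$.

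Suppose that $\norm B_{\HS}\le3Kn$, and let $x\in\Ker B$ be compressible. Round each coordinate of $x$ independently to one of the two neighboring points of $(\tau/\sqrt n)\Z$, so that the resulting vector $y$ has mean $x$. Then $|y-x|\le\tau$ and $\P(y_i\ne0)\le\sqrt n|x_i|/\tau$. Outside some $\tau^2n$ coordinates, the $\ell_1$ norm of $x$ is at most $\tau^2\sqrt n$. Therefore
\[
 \E|\supp y|\le2\tau n,\qquad \E|By|^2\le\frac{\tau^2}{4n}\norm B_{\HS}^2\le\frac94K^2\tau^2n.
\]
By Markov's inequality, some realization satisfies $y\in\mathcal N$ and $|By|^2\le7K^2\tau^2n$.

Do this for each column of an $n\times l$ matrix $X$ with orthonormal compressible columns in $\Ker B$. We get $Y\in\mathcal N^l$ with $\norm{Y-X}_{\HS}^2\le\tau^2l$. Fewer than $l/2$ singular values of $Y-X$ exceed $1/2$, so $s_{\lceil l/2\rceil}(Y)\ge1/2$ by Weyl's inequality. Let $Q$ consist of the top $\lceil l/2\rceil$ left singular vectors of $Y$. Then
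\[
 \norm{BQ}_{\HS}^2\le4\norm{BY}_{\HS}^2\le28K^2\tau^2ln.
\]
Assume that $28K^2\tau^2<p\eta/32$. For a fixed $Y$, Lemma \ref{lem:conc} bounds the probability of the last inequality by $2e^{-c_1ln}$, with $c_1$ independent of $\tau$. The probability in question is thus at most $2(C/\tau^3)^{7\tau ln}e^{-c_1ln}+e^{-3n^2}$. It remains to take $\tau$ small.
\end{proof}

This value of $\tau$ is kept from now on. If $v\ne0$ and $v/|v|$ is not compressible, then
\begin{equation}\label{eq:smallscale}
 \dist(v,\Z^n)\ge\tau^2|v|\quad\text{provided that }|v|\le\tau\sqrt n/2.
\end{equation}
Indeed, the integer point nearest to $v$ has norm at most $\tau\sqrt n$, and so at most $\tau^2n$ non-zero coordinates.

\section{Incompressible vectors}\label{sec:incomp}

In this section $1\le k\le n/\log n$. A constant $\rho\in(0,\tau^3/30)$ will be chosen at the end of the proof of Proposition \ref{prop:res}. Until then, the constants $C$ do not depend on $\rho$, although the lower bound on $n$ does. Set
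\[
 \delta=\frac{\rho}{10},\qquad\gamma=\frac{p\delta^2}{8K^2},\qquad D=\sqrt n\,e^{\gamma n/k}.
\]
A vector $v$ is \emph{resonant} if $\tau\sqrt n/8\le|v|\le D$ and $\dist(v,\Z^n)\le\rho\sqrt n$. A subspace is \emph{unstructured} if it contains neither compressible nor resonant vectors.

\begin{definition}\label{def:system}
A \emph{resonant system} of length $l$ is an $n\times l$ matrix $W$ with orthogonal columns $w_1,\dots,w_l$ such that
\begin{enumerate}
\item $\tau\sqrt n/16\le|w_a|\le D$ for all $a\in[l]$;
\item for each $a\in[l]$ there is $\theta\in\R^{a-1}$ with $|\theta|\le1/2$ and $\dist(w_a+\sum_{b<a}\theta_bw_b,\Z^n)\le\rho\sqrt n$;
\item $\dist(W\theta,\Z^n)\ge\min(\tau^2|W\theta|,\rho\sqrt n)$ for all $\theta\in\R^l$ with $|\theta|\le1/2$.
\end{enumerate}
\end{definition}

The following dichotomy is modeled on \cite[Lemma 3.3]{Rud}. We control the coefficients of a projection rather than its length. This gives the radius $1/2$ in (3), in place of a radius of order $l^{-1/2}$.

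\begin{lemma}\label{lem:select}
Let $F$ be a subspace without compressible vectors, and let $l\ge1$. Then $F$ contains either an unstructured subspace of codimension less than $l$ in $F$, or the columns of a resonant system of length $l$.
\end{lemma}

\begin{proof}
Suppose that non-zero orthogonal vectors $w_1,\dots,w_{a-1}\in F$ have been chosen, where $a\le l$. Let $\mathcal L_a$ be the compact set of resonant $v\in F$ with
\[
 \sum_{b<a}\frac{\langle v,w_b\rangle^2}{|w_b|^4}\le\frac14.
\]
If $\mathcal L_a$ is empty, the orthogonal complement of $w_1,\dots,w_{a-1}$ in $F$ is unstructured, and we are done. Otherwise let $v_a$ be a shortest vector in $\mathcal L_a$, and let $w_a$ be its component orthogonal to $w_1,\dots,w_{a-1}$. The sets $\mathcal L_a$ decrease, so $|w_b|\le|v_b|\le|v_a|$ for $b<a$. Hence $|v_a-w_a|\le|v_a|/2$, which gives (1). Condition (2) holds by construction.

Suppose that $l$ steps have been completed, and let $|\theta|\le1/2$. Then $|W\theta|\le|v_l|/2\le D$. If $W\theta$ were resonant, it would belong to $\mathcal L_l$ and be shorter than $v_l$. So either $\dist(W\theta,\Z^n)>\rho\sqrt n$, or $|W\theta|<\tau\sqrt n/8$ and \eqref{eq:smallscale} applies. This proves (3).
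\end{proof}

\begin{proposition}\label{prop:res}
The constant $\rho$ can be chosen so that the following holds. Let $H\subset\R^n$ be a fixed subspace of dimension $N\ge\eta n$, let $B$ be admissible with $N-k$ rows, and let $l\in[k]$. Then $H\cap\Ker B$ contains the columns of a resonant system of length $l$ with probability at most $e^{-ln}$.
\end{proposition}

We first treat systems with $\lambda_a\le|w_a|\le2\lambda_a$ for a fixed $\lambda\in[\tau\sqrt n/16,D]^l$. In place of a net, we integrate over the compact set $\mathcal U_\lambda$ of matrices $U=(u_1,\dots,u_l)\in H^l$ with the following properties:
\begin{enumerate}
\item[(a)] $|u_a|\le4\lambda_a$ for all $a$;
\item[(b)] for each $a$ there is $\theta$ with $|\theta|\le1/2$ and $\dist(u_a+\sum_{b<a}\theta_bu_b,\Z^n)\le2\rho\sqrt n$;
\item[(c)] $\dist(U\theta,\Z^n)\ge\min(\tau^2|U\theta|/4,\rho\sqrt n/2)$ whenever $|\theta|\le1/2$;
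\item[(d)] $\det(U^\top U)^{1/2}\ge2^{-l}\prod_a\lambda_a$.
\end{enumerate}

\begin{lemma}[Volume]\label{lem:vol}
$\vol_{lN}(\mathcal U_\lambda)\le C^{ln}\rho^{lN}\prod_a(\lambda_a/\sqrt n)^N$.
\end{lemma}

\begin{proof}
Fix $u_1,\dots,u_{a-1}$ satisfying (a). The sums $\sum_{b<a}\theta_bu_b$ with $|\theta|\le1/2$ lie in a ball of radius $2\sqrt kD$ and of dimension less than $k$. This ball has a $\rho\sqrt n$-net of cardinality at most $(5\sqrt k\,e^{\gamma n/k}/\rho)^k\le e^{2n}$, where we used $k\le n/\log n$. By (b), $\dist(u_a+y,\Z^n)\le3\rho\sqrt n$ for some $y$ in the net. Since $\lambda_a\ge\tau\sqrt n/16$, Lemma \ref{lem:lattice} confines $u_a$ to a set of volume at most $C^n\rho^N(\lambda_a/\sqrt n)^N$. Now use Fubini's theorem.
\end{proof}

\begin{lemma}[Approximation]\label{lem:approx}
Let $B$ be a matrix with $\norm B_{\HS}\le3Kn$. Suppose that $H\cap\Ker B$ contains the columns of a resonant system $W$ with $\lambda_a\le|w_a|\le2\lambda_a$ for all $a\in[l]$. Then
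\[
 \vol_{lN}\{U\in\mathcal U_\lambda:\ \norm{BU}_{\HS}^2\le36K^2\delta^2ln^2\}\ge\delta^{lN}/2.
\]
\end{lemma}

\begin{proof}
Let $\Delta$ have $l$ independent columns, each distributed as $\delta$ times a standard Gaussian vector in $H$. We have $\E\norm\Delta\le\delta(\sqrt N+\sqrt l)\le2\delta\sqrt n$ by \cite[Theorem 7.3.1]{Ver}, and $\E\norm{B\Delta}_{\HS}^2\le9K^2\delta^2ln^2$. So with probability at least $1/2$,
\[
 \norm\Delta\le8\delta\sqrt n\quad\text{and}\quad\norm{B\Delta}_{\HS}^2\le36K^2\delta^2ln^2.
\]
The density of $\Delta$ is at most $\delta^{-lN}$, so the set of such $\Delta$ has volume at least $\delta^{lN}/2$.

For such $\Delta$ put $U=W+\Delta$, so that $BU=B\Delta$. We check that $U\in\mathcal U_\lambda$. The columns of $W$ are orthogonal, so (1) gives, for every $\theta$,
\[
 |\Delta\theta|\le8\delta\sqrt n|\theta|\le\frac{128\delta}{\tau}|W\theta|\le\frac{\tau^2}2|W\theta|.
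\]
In particular $|W\theta|/2\le|U\theta|\le2|W\theta|$, which yields (a) and (d). Property (b) follows from (2), since the vector in (2) moves by at most $9\delta\sqrt n\le\rho\sqrt n$. If $|\theta|\le1/2$, then $|\Delta\theta|\le\frac12\min(\tau^2|W\theta|,\rho\sqrt n)$, so (c) follows from (3).
\end{proof}

Let us specialize Lemma \ref{lem:sbp}. Suppose that $U$ is any $n\times l$ matrix of rank $l\le k$ satisfying (c), and that $t\ge\delta\sqrt n$. By the choice of $\gamma$, the last two terms in that lemma add up to at most $(1+2^k)e^{-2\gamma n}$. As $k\le n/\log n$, we get
\begin{equation}\label{eq:sbp}
 \sup_y\E\exp\Big(-\frac{\pi|U^\top X-y|^2}{t^2}\Big)\le\frac{(Ct)^l}{\det(U^\top U)^{1/2}}+\delta^ke^{-\gamma n}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:res}]
Fix $\lambda$ and $U\in\mathcal U_\lambda$, and take $t=\delta\sqrt n$. Note that $\prod_a(\delta\sqrt n/\lambda_a)\ge(\delta\sqrt n/D)^k=\delta^ke^{-\gamma n}$. By (d), the right side of \eqref{eq:sbp} is therefore at most $\prod_a(C\delta\sqrt n/\lambda_a)$. The rows of $B$ are independent translates of $X$, so Markov's inequality gives
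\[
 \P\big(\norm{BU}_{\HS}^2\le36K^2\delta^2ln^2\big)\le e^{36\pi K^2ln}\prod_a\Big(\frac{C\delta\sqrt n}{\lambda_a}\Big)^{N-k}.
\]
Let $\mathcal E_\lambda$ be the event that the hypotheses of Lemma \ref{lem:approx} hold. Take the expectation of the volume in that lemma and use Lemma \ref{lem:vol}:
\[
 \P(\mathcal E_\lambda)\le2\delta^{-lN}C^{ln}\rho^{lN}\prod_a\Big(\frac{\lambda_a}{\sqrt n}\Big)^N\Big(\frac{\delta\sqrt n}{\lambda_a}\Big)^{N-k}
 =2C^{ln}\rho^{lN}\prod_a\Big(\frac{\lambda_a}{\delta\sqrt n}\Big)^k.
\]
Each factor in the last product is at most $\delta^{-k}e^{\gamma n}\le e^n$. Thus $\P(\mathcal E_\lambda)\le(C\rho^\eta)^{ln}$. Choose $\rho$ with $C\rho^\eta\le e^{-2}$. Summing over the at most $(Cn)^l$ dyadic choices of $\lambda$, and adding $\P(\norm B_{\HS}>3Kn)\le e^{-3n^2}$, completes the proof.
\end{proof}

\section{Small singular values on a subspace}\label{sec:sing}

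We now obtain the exponent $k^2$ at exponentially small scales. The power of $n$ in the bound is not optimized.

\begin{theorem}\label{thm:sing}
There is $\gamma_1>0$ such that the following holds for large $n$. Let $H\subset\R^n$ be a fixed subspace of dimension $N\ge\eta n$, and let $G$ be admissible with $N$ rows. If $1\le k\le n/\log n$ and $\e\ge e^{-\gamma_1n/k}$, then
\[
 \P\big(|Gx|\le\e|x|\text{ on some $k$-dimensional subspace of }H\big)\le(n^2\e)^{k^2}.
\]
\end{theorem}

\begin{proof}
Take $\gamma_1\le\gamma$. Let $F$ be an unstructured subspace of dimension $f\in[k]$, and let the columns of $Q$ be an orthonormal basis of $F$. By \eqref{eq:smallscale} and the absence of resonant vectors, $U=2DQ$ satisfies (c). Apply \eqref{eq:sbp} with $t=2D\sqrt n\,\e$. Since $\e^f\ge e^{-\gamma n}$, we obtain
\begin{equation}\label{eq:proj}
 \sup_y\P\big(|P_F(X+y)|\le\sqrt n\,\e\big)\le\kappa^f,\qquad\kappa=C\sqrt n\,\e\ge\e.
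\end{equation}
For $f=0$ this is trivial.

The restriction of $G$ to $H$ is a map between spaces of equal dimension, so it has the same singular values as its adjoint $P_HG^\top$. On the event in the theorem, Lemma \ref{lem:maxvol}(2) therefore applies to $GP_H$. It yields a set $I$ of $k$ rows such that, with $B=G_{[N]\setminus I}$, each row of $G_I$ has a projection of norm at most $\sqrt n\,\e$ onto $H\cap\Ker B$. There are at most $n^k$ choices of $I$. Fix one.

The space $H\cap\Ker B$ has dimension at least $k$. Let $J\ge0$ be the least integer such that it has an unstructured subspace of dimension $k-J$. Given $j\in[k]$, put $l=\lceil j/2\rceil$, and suppose that the events in Propositions \ref{prop:comp} and \ref{prop:res} do not occur. Take a maximal orthonormal family of compressible vectors in $H\cap\Ker B$. It has fewer than $l$ elements, and its orthogonal complement in $H\cap\Ker B$ has no compressible vectors. By Lemma \ref{lem:select}, this complement has an unstructured subspace of codimension less than $l$. So $J\le2(l-1)<j$. It follows that for some $c_0>0$,
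\[
 \P(J\ge j)\le2e^{-c_0jn},\qquad0\le j\le k.
\]

Condition on $B$ and apply \eqref{eq:proj} to the $k$ independent rows of $G_I$. If $\gamma_1\le c_0$, then $e^{-c_0n}\le\kappa^k$, and the probability in the theorem is at most
\[
 n^k\sum_{j=0}^k2e^{-c_0jn}\kappa^{k(k-j)}\le2(k+1)n^k\kappa^{k^2}\le(n^2\e)^{k^2}.\qedhere
\]
\end{proof}

\section{Sparse perturbations}\label{sec:sparse}

The two lemmas of this section concern perturbations supported on a fixed set $\Pi$ of at most $m\le n^2$ positions. We denote the space of such real matrices by $\R^\Pi$. Neither lemma restricts the size of the entries.

\begin{lemma}[Net of kernels]\label{lem:net}
Let $Z$ be an $r\times n$ matrix, $r\le n$, and $\e\in(0,1)$. Consider the subspaces $\Ker(Z+S)$, where $S\in\R^\Pi$ and $\rank(Z+S)=r$. This family contains an $\e$-net of cardinality at most $(Cn^4/\e)^m$ for the distance $\norm{P_H-P_{H'}}$.
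\end{lemma}

\begin{proof}
We may assume that $m,r\ge1$. We use Warren's theorem \cite{Warren} in the form given in \cite{Alon}: $M\ge m$ real polynomials of degree at most $\Delta$ in $m$ variables have at most $(8e\Delta M/m)^m$ sign patterns in $\{-1,0,1\}^M$.

With $Y=Z+S$, the projection onto the kernel is $\mathrm{Id}-Y^\top(YY^\top)^{-1}Y$. Its entries lie in $[-1,1]$ and equal $f_{ab}(S)/g(S)$, where $g=\det(YY^\top)>0$, and $f_{ab},g$ are polynomials of degree at most $2n$. Consider the at most $3n^3/\e$ polynomials $f_{ab}-tg$ with $a,b\in[n]$ and $t\in(\e/n)\Z\cap[-1,1]$. If two perturbations give the same sign pattern, their projections differ by at most $\e/n$ in each entry, and so by at most $\e$ in norm. Take one perturbation for each pattern that occurs.
\end{proof}

\begin{lemma}\label{lem:bezout}
Let $Z$ be a $\nu\times n$ matrix, $\nu\le n$, with independent entries whose atoms have mass at most $\beta<1$. For $j\in[\nu]$,
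\[
 \P\Big(\inf_{S\in\R^\Pi}s_{\nu-j+1}(Z+S)=0\Big)\le\binom{n^2+m}{m}\sum_{r=0}^{\nu-j}\binom\nu r\binom nr\beta^{(\nu-r)(n-r)-m}.
\]
\end{lemma}

\begin{proof}
We start with a bound of Schwartz--Zippel type. If $\mathcal V\subset\C^L$ is an irreducible variety and $X$ has independent coordinates with atoms at most $\beta$, then
\begin{equation}\label{eq:SZ}
 \P(X\in\mathcal V)\le\deg\mathcal V\cdot\beta^{L-\dim\mathcal V}.
\end{equation}
This follows by induction on $L$. If the first coordinate is constant on $\mathcal V$, we gain a factor $\beta$ and drop this coordinate. Otherwise we condition on $X_1$. The components of the corresponding slice have dimension $\dim\mathcal V-1$ and total degree at most $\deg\mathcal V$, and we apply the induction hypothesis to each of them.

Suppose that $s_{\nu-j+1}(Z+S_t)\to0$ along a sequence $S_t\in\R^\Pi$. Passing to a subsequence, we may assume that $r=\min(\nu-j,\rank(Z+S_t))$ is constant, and that a fixed position $I\times J$ gives an $r\times r$ submatrix of $Z+S_t$ of largest absolute determinant. Then $s_{r+1}(Z+S_t)\to0$. By Lemma \ref{lem:maxvol}(3), $Z_{I^c,J^c}=\lim\Phi(S_t)$, where
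\[
 \Phi(S)=(Z+S)_{I^c,J}\big((Z+S)_{I,J}\big)^{-1}(Z+S)_{I,J^c}-S_{I^c,J^c}.
\]
Fix $r,I,J$ and condition on the entries of $Z$ outside $I^c\times J^c$. They determine $\Phi$, and we may assume that its domain is non-empty. Let $\mathcal V$ be the Zariski closure of the image of $\Phi$, regarded as a rational map on $\C^\Pi$. It is irreducible of dimension $h\le m$. In view of \eqref{eq:SZ}, it suffices to prove that $\deg\mathcal V\le\binom{n^2+m}m$.

Choose an $h$-dimensional affine subspace $\Lambda\subset\C^\Pi$ whose image is dense in $\mathcal V$. For generic affine functions $\ell_1,\dots,\ell_h$, their common zero set meets $\mathcal V$ in $\deg\mathcal V$ points, each with a finite non-empty preimage in $\Lambda$. These preimages give at least $\deg\mathcal V$ isolated solutions $(S,V)\in\Lambda\times\C^{r\times(n-r)}$ of the square system
\[
 (Z+S)_{I,J}V=(Z+S)_{I,J^c},\qquad\ell_a\big((Z+S)_{I^c,J}V-S_{I^c,J^c}\big)=0,\quad a\in[h].
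\]
They are isolated because $(Z+S)_{I,J}$ is invertible near them, so that $S$ determines $V$. Every equation has degree at most one in $S$ and at most one in $V$. By the multihomogeneous B\'ezout theorem \cite{MS}, such a system has at most $\binom{r(n-r)+h}h\le\binom{n^2+m}m$ isolated solutions.
\end{proof}

\section{Rigidity of a random matrix}

In the proofs of Theorems \ref{thm:main} and \ref{thm:moderate} we may assume that $n$ is large and $k\le n/\log n$. Otherwise the right side of \eqref{eq:main} is at least $1$, once $C$ is large enough. In both proofs we put
\[
 d=k^2-m,\qquad\e=e^{-\gamma_1n/k}\le1/4.
\]
There are at most $n^{2m}\le n^{2k^2}$ sets $\Pi$ of $m$ positions, so it is enough to consider $S\in\R^\Pi$ for one of them.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $T$ be a set of $m$ rows containing every row that meets $\Pi$. Write $Z=A_T$ and $G=A_{[n]\setminus T}$, so that $G$ has $N=n-m\ge\eta n$ rows. We regard $S\in\R^\Pi$ also as a perturbation of $Z$. Put $j_0=\lceil d/(4k)\rceil$, and let $\mathcal B$ be the event that
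\[
 \inf_{S\in\R^\Pi}s_{m-j_0+1}(Z+S)=0.
\]
If $j_0>m$, this event is empty by convention. Apply Lemma \ref{lem:bezout} with $\nu=m$. In each term, $(m-r)(n-r)\ge j_0\eta n$ and $\binom mr\binom nr\le(2n)^m$. Hence
\begin{equation}\label{eq:B}
 \P(\mathcal B)\le\exp(Cm\log n-cdn/k).
\end{equation}

Condition on a realization of $Z$ outside $\mathcal B$. Put $r=\max(m-j_0+1,0)$ and $j=m-r$, so that $j<d/(4k)\le k/4$. For each $T'\subset T$ with $|T'|=r$, take the net of kernels of $(Z+S)_{T'}$ given by Lemma \ref{lem:net}. Let $\mathcal N$ be the union of these nets. It depends only on $Z$, consists of subspaces of dimension $N+j$, and satisfies $|\mathcal N|\le(Cn^4/\e)^m$. For each $H\in\mathcal N$ fix a subspace $H'\subset H$ of dimension $N$.

If $r\ge1$, there is $\sigma>0$, depending on $Z$, such that $s_r(Z+S)\ge\sigma$ for all $S\in\R^\Pi$. By Lemma \ref{lem:maxvol}(1), for each $S$ there is $T'$ such that $Y=(Z+S)_{T'}$ has rank $r$ and
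\begin{equation}\label{eq:dist}
 \dist(x,\Ker Y)\le(n/\sigma)|Yx|\quad\text{for all }x\in\R^n.
\end{equation}
If $r=0$, then $\Ker Y=\R^n$ and we take $\sigma=1$.

Suppose now that $\inf_{S\in\R^\Pi}s_{n-k+1}(A+S)=0$ and $\norm G_{\HS}\le3Kn$. Choose $S$ and a $k$-dimensional subspace $E$ such that $|(A+S)x|\le\e\min(1,\sigma/n)$ for all unit $x\in E$. Let $Y$ be as in \eqref{eq:dist}, and let $H\in\mathcal N$ be within $\e$ of $\Ker Y$. The rows of $G$ and of $Y$ are rows of $A+S$. So for unit $x\in E$,
\[
 |Gx|\le\e,\qquad|x-P_Hx|\le2\e,\qquad|P_Hx|\ge1/2,\qquad|GP_Hx|\le7Kn\e.
\]
Thus $P_HE$ has dimension $k$, and $|Gy|\le14Kn\e|y|$ on it. Its intersection with $H'$ has dimension at least $k-j$.

The matrix $G$ is independent of $Z$. Apply Theorem \ref{thm:sing} to each $H'$, with $k-j$ in place of $k$ and $14Kn\e$ in place of $\e$. Since $(k-j)^2\ge k^2-2jk\ge m+d/2$, the conditional probability of the event under consideration is at most
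\[
 (Cn^4/\e)^m\,(14Kn^3\e)^{(k-j)^2}\le n^{Ck^2}\e^{d/2}=\exp\Big(Ck^2\log n-\frac{\gamma_1dn}{2k}\Big).
\]
Adding \eqref{eq:B} and $\P(\norm G_{\HS}>3Kn)\le e^{-3n^2}\le e^{-dn/k}$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:moderate}]
After the scaling that led to \eqref{eq:xi}, the perturbations lie in the Hilbert--Schmidt ball of radius $Kn$ in $\R^\Pi$. This ball has an $\e$-net of cardinality at most $(3Kn/\e)^m$. If $\rank(A+S)\le n-k$, then $s_{n-k+1}(A+M)\le\e$ for some $M$ in the net. Each matrix $A+M$ is admissible. By Theorem \ref{thm:sing} with $H=\R^n$ and $\eta=1/2$, the probability is at most $(3Kn/\e)^m(n^2\e)^{k^2}\le n^{Ck^2}\e^d$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exact}]
Let $C,c$ be as in \eqref{eq:main}, and put $C'=2C/c$ and $d_k=\lfloor C'k^3\log n/n\rfloor+1$. If $k^2\le(1-\eta)n$, then Theorem \ref{thm:main} gives
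\[
 \P\big(\BR_k(A)\le k^2-d_k\big)\le\exp\big(-cd_kn/(2k)\big).
\]
We have $d_k/k\ge\max(1/k,\,C'k^2\log n/n)\ge(C'\log n/n)^{1/3}$. Now sum over $k$.
\end{proof}

It remains to treat $k\ge\sqrt n$. Here Lemma \ref{lem:bezout} alone gives the term $k^2/\log(en/k)$.

\begin{proposition}\label{prop:lower}
If $C\log n\le k\le n$, then $\BR_k(A)\ge ck^2/\log(en/k)$ with probability at least $1-e^{-ck^2}$.
\end{proposition}

\begin{proof}
Let $L=\log(en/k)$ and $m=\lfloor c_1k^2/L\rfloor$, where $c_1\in(0,1)$. By Lemma \ref{lem:bezout} with $\nu=n$ and $j=k$, and the union bound over $\Pi$,
\[
 \P(\BR_k(A)\le m)\le\binom{n^2+m}m^2\beta^{-m}\sum_{i\ge k}n^{2i}\beta^{i^2}.
\]
For $k\ge C\log n$ the sum is at most $\beta^{k^2/2}$. Also $\binom{n^2+m}m\le(2en^2/m)^m$, and $x\log(2en^2/x)$ increases on $(0,2n^2]$. Therefore
\[
 \log\binom{n^2+m}m\le\frac{c_1k^2}L\Big(2L+\log L+\log\frac2{c_1}\Big)\le c_1\Big(3+\log\frac2{c_1}\Big)k^2.
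\]
It remains to take $c_1$ small.
\end{proof}

The matching upper bound is deterministic. It combines Lupanov's sparse factorization of Boolean matrices \cite{Lup} with the familiar representation of a product as a Schur complement.

\begin{proposition}\label{prop:upper}
Let $Z$ be an $n\times n$ matrix with entries in a set $\Omega\subset\R$ of cardinality $q\ge2$. If $\sqrt n\le k\le n$, then
\[
 \BR_k(Z)\le n+C_q\frac{k^2}{\log(en/k)}.
\]
\end{proposition}

\begin{proof}
If $n/k\le q^4$, use $\BR_k(Z)\le k^2$. Otherwise put $b=\lfloor\frac12\log_q(n/k)\rfloor$, so that $2\le b\le k$. Write $Z$ in block form with a $k\times k$ upper left block $Z_{11}$.

Split $[k]$ into at most $2k/b$ groups of at most $b$ elements. Let $Y$ be the matrix whose rows are, for each group, all vectors in $\R^k$ which vanish outside this group and take values in $\Omega$ on it. Since $q^b\le\sqrt{n/k}$, it has at most $2\sqrt{nk}/b\le n-k$ rows and at most $2\sqrt{nk}$ non-zero entries. Add zero rows to make $Y$ an $(n-k)\times k$ matrix. Every row of $Z_{11}$ is a sum of rows of $Y$, one for each group. So $Z_{11}=XY$, where $X$ has at most $2k^2/b$ non-zero entries. Put
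\[
 S_t=\begin{pmatrix}0&tX\\tY&t^2\,\mathrm{Id}\end{pmatrix}.
\]
As $t\to\infty$, the Schur complement of the lower right block of $Z+S_t$ satisfies
\[
 Z_{11}-(Z_{12}+tX)(Z_{22}+t^2\,\mathrm{Id})^{-1}(Z_{21}+tY)\ \longrightarrow\ Z_{11}-XY=0.
\]
Subtracting it from the upper left block of $Z+S_t$ leaves a matrix of rank $n-k$. Hence $s_{n-k+1}(Z+S_t)\to0$. Finally, $|\supp S_t|\le n+2k^2/b+2\sqrt{nk}$, and $\sqrt{nk}\le k^{3/2}\le Ck^2/\log(en/k)$ because $k\ge\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
The upper bounds follow from $\BR_k(A)\le k^2$ and Proposition \ref{prop:upper}. Note that the second term in that proposition is $o(n)$ when $\sqrt n\le k=o(\sqrt{n\log n})$.

The quantity $\BR_k(A)$ is non-decreasing in $k$. So for each fixed $\eta$, Corollary \ref{cor:exact} shows that with probability $1-o(1)$,
\[
 \BR_k(A)\ge(1-2\eta)\min(k^2,n)\quad\text{for all }k\in[n].
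\]
As $\eta$ is arbitrary, this proves the asymptotic formula. Taking $\eta=1/4$, and applying Proposition \ref{prop:lower} to all $k\ge\sqrt n$, gives the general lower bound.
\end{proof}

\end{document}
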